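\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\Kc}{\K_2^{\rm c}}
\newcommand{\Ko}{\K_2^{\rm o}}

\begin{document}

\title{\Large The worst-case cost of the two ends of a bracket\\
for a simple conic optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Newton-bracketing method of Kim, Kojima and Toh encloses the optimal value of a conic optimization problem over $\K_1\cap\K_2$, where $\K_1$ is the positive semidefinite cone, by applying the Newton iteration to a distance function $g$. We determine how much of its fast convergence survives when the inner projections are counted. We consider deterministic methods that access $\K_2$ only through $N$ projections. The worst case is taken over problems of arbitrary dimension with known bounds $\rho$ on the primal trace and $R$ on the dual multipliers. A lower bound that is valid on all such problems has minimax error $\rho R/(2N+O(\log N))$, even if the error is measured only on problems that one exact Newton step solves. The upper bound behaves differently. On problems where the exact Newton iteration has order $p$ with uniform constants, its minimax error is $\Theta(N^{-2p/(p+1)})$, and bisection followed by one secant step attains it. Thus quadratic convergence reduces the cost of accuracy $\epsilon$ from $\epsilon^{-1}$ to $\epsilon^{-3/4}$ at the upper end, and leaves even the leading constant unchanged at the lower end. We also prove that the minimax errors for $g$ and $g'$, at a point where $g$ is bounded away from zero, have orders $N^{-2}$ and $N^{-1}$. For a class of linear-span methods, the $\rho R/N$ barrier is shown to hold on Lagrangian-DNN relaxations of explicit binary quadratic problems.
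\end{abstract}

\noindent
{\bf Key words.} Conic relaxations, Newton-bracketing method, secant-bracketing method, valid lower bounds, projection oracles, lower complexity bounds.

\medskip
\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C25, 90C60.

\section{Introduction}

We study conic optimization problems (COPs) with one linear equality constraint, in which the variable lies in both the positive semidefinite cone $\K_1$ and a second cone $\K_2$. Lagrangian doubly nonnegative (DNN) relaxations of quadratic optimization problems (QOPs) have this form \cite{KKT16}. Our concern is the number of projections needed to enclose the optimal value $y^*$ in a short interval.

The value $y^*$ is the largest zero of a convex distance function $g$. The bisection-projection method of \cite{KKT16}, implemented in BBCPOP \cite{BBCPOP}, locates this zero and evaluates $g$ by the accelerated proximal gradient (APG) method \cite{BT09}. Arima, Kim, Kojima and Toh \cite{AKKT17} added an eigenvalue correction that gives a valid lower bound on $y^*$ however inaccurate the evaluation is. Such a bound is what one needs in order to bound the QOP.

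Kim, Kojima and Toh \cite{KKT19} replaced bisection by the Newton iteration. Their Theorem~3.3 states that, with exact evaluations and under an interior point assumption, both ends of the bracket converge quadratically. They found $g'$ harder to compute than $g$, and implemented a secant method instead. On their binary QOP instances it usually took fewer outer iterations than bisection and gave tighter bounds, but it took more APG iterations. They concluded that its efficiency should be improved.

The aim of this paper is to determine how far it can be improved in the worst case. We allow any deterministic method that learns about $\K_2$ through $N$ projections, and leave all other computation free. Let $\rho$ bound the trace of the feasible solutions and let $R$ bound the multipliers associated with $\K_2$. The method knows both numbers, and its bracket must be valid on every problem that obeys them. The dimension is unrestricted. We prove the following.
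\begin{description}
\item[(a)] The minimax error of the lower end lies between $\rho R/(2N+5+\frac14\ln(N+1))$ and $\rho R/(2N+1)$. This remains true when the error is measured only on problems that one exact Newton step solves from any starting point above $y^*$.
\item[(b)] On problems where the exact Newton iteration has order $p$ with uniform constants, the minimax error of the upper end is $\Theta(N^{-2p/(p+1)})$. For $p=2$, accuracy $\epsilon$ costs $\Theta(\epsilon^{-3/4})$ projections. An uncertified estimate of $y^*$ is no cheaper.
\item[(c)] At a point where $g$ is bounded away from zero, the minimax errors for $g$ and $g'$ are $\Theta(N^{-2})$ and $\Theta(N^{-1})$. Hence the difficulty with the derivative reported in \cite{KKT19} is shared by every inner solver in this model.
\item[(d)] The barrier in (a) holds, up to a constant, on the Lagrangian-DNN relaxation of an explicit binary QOP with $O(N)$ variables and a sufficiently large Lagrangian multiplier. Here $\K_2$ is known, and the result is restricted to linear-span methods, which include the bisection, Newton and secant methods combined with the APG method.
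\end{description}
We do not use the convergence theorem of \cite{KKT19}; the order $p$ enters as a hypothesis.

Two lines of earlier work are close to ours. The first concerns the outer iteration. Aravkin, Burke, Drusvyatskiy, Friedlander and Roy \cite{ABDFR19} bounded the number of inexact Newton and secant steps in level-set methods; see also \cite{DLL24}. Brent \cite{Brent76} compared root-finding methods whose evaluation cost grows with the arithmetic precision. Recently, Wang, Chen and Xia \cite{WCX27} found the minimax rates when each query returns an exact value and slope. In their model the whole certified interval shrinks at the fast rate, in contrast to (a) and (b).

The second line concerns first order oracles. Nemirovsky \cite{Nem92} proved lower bounds of order $1/N$ for linear equations. Ouyang and Xu \cite{OX21} obtained the orders $1/N$ and $1/N^2$ for convex and strongly convex problems with affine constraints, and Woodworth and Srebro \cite{WS16} obtained them for sums of Lipschitz functions with proximal oracles. These results make the order in (a), and the order for $g$ in (c), the expected ones. We use their chain constructions and the resisting oracle of \cite{NY83}. To our knowledge, the new points are the exponent in (b), the separations between the two ends and between $g$ and $g'$, and the exact leading constant in (a), which holds although the method may solve semidefinite programs for free. The constant comes from a chain of matrices that follows a moving eigenvector (Lemma~\ref{lem:rotate}).

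Section 2 describes the problem and the model of computation. Section 3 gives two methods that attain the rates in (a) and (b), and Section 4 shows that they cannot be improved. We prove (c) in Section 5 and (d) in Section 6. Section 7 discusses the scope of the results.

\section{Preliminaries}

\subsection{The conic optimization problem}

Let $\V$ be a Cartesian product of symmetric matrix spaces, with the trace inner product, the Frobenius norm and the identity $I$. Let $\K_1=\K_1^*$ be its positive semidefinite cone, $\K_2\subset\V$ a closed convex cone, and $\K=\K_1\cap\K_2$. We write $\Pi_1$, $\Pi_2$ and $\Pi_2^*$ for the metric projections onto $\K_1$, $\K_2$ and the dual cone $\K_2^*$. By Moreau's decomposition,
\begin{equation}\label{eq:moreau}
\Pi_1(Z)=Z+\Pi_1(-Z),\qquad \Pi_2^*(Z)=Z+\Pi_2(-Z).
\end{equation}
For $Q,H\in\V$, put $G(y)=Q-yH$ and
\begin{align}
y^*&=\min\{\ip{Q}{X}: X\in\K,\ \ip{H}{X}=1\},\label{eq:cop}\\
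g(y)&=\min\{\|G(y)-Y_1-Y_2\|: Y_1\in\K_1,\ Y_2\in\K_2^*\}.\label{eq:g}
\end{align}
Fix $\rho,R>0$. We denote by $\CC$ the class of instances $(\V,Q,H,\K_2)$ satisfying the following four conditions.
\begin{description}
\item[Condition (I)] COP \eqref{eq:cop} is feasible and $H\in\K^*$.
\item[Condition (II)] $\K^*=\K_1+\K_2^*$.
\item[Condition (III)] $\ip{I}{X}\le\rho$ for every feasible solution $X$ of \eqref{eq:cop}.
\item[Condition (IV)] If $|y-y^*|\le\rho R$, then \eqref{eq:g} has a minimizer with $\|Y_2\|\le R$.
\end{description}
The first three are those of \cite{KKT19}. Condition (II) holds whenever $\K_2$ contains a positive definite matrix \cite[Corollary 16.4.2]{Roc70}. Condition (IV) is the bound on the distance to a solution that the analysis of the APG method requires.

Let $\hX(y)$ be the projection of $-G(y)$ onto $\K$. It is the unique $X$ such that
\begin{equation}\label{eq:kkt}
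X\in\K,\qquad X+G(y)\in\K^*,\qquad \ip{X}{X+G(y)}=0.
\end{equation}
We have $g(y)=\|\hX(y)\|$, and the minimizers of \eqref{eq:g} are the pairs in $\K_1\times\K_2^*$ with $Y_1+Y_2=\hX(y)+G(y)$. We use the following facts from \cite[Sections 2.3 and 3]{KKT19}. The function $g$ is convex, vanishes exactly on $(-\infty,y^*]$, and satisfies
\begin{equation}\label{eq:slope}
y-y^*\le\rho\,g(y).
\end{equation}
For $y>y^*$, its derivative and the exact Newton iterate are
\begin{equation}\label{eq:newton}
g'(y)=\frac{\ip{H}{\hX(y)}}{g(y)}>0,\qquad
y^+=y-\frac{g(y)}{g'(y)}=\frac{\ip{Q}{\hX(y)}}{\ip{H}{\hX(y)}}\in[y^*,y).
\end{equation}

To describe valid lower bounds, define
\[
P=\{X\in\K_1:\ip{H}{X}=1,\ \ip{I}{X}\le\rho\},\qquad
\psi(Y)=\min_{X\in P}\ip{Q-Y}{X}.
\]
Neither depends on $\K_2$. The set $P$ contains the feasible region, and $\|X\|\le\rho$ on $P$. For $y\in\Real$ and $Y\in\K_2^*$,
\begin{equation}\label{eq:valid}
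y+\rho\min\{0,\lambda_{\min}(G(y)-Y)\}\le\psi(Y)\le y^*.
\end{equation}
The left side is the valid lower bound used in \cite{AKKT17,KKT19}. Condition (IV) at $y=y^*$ gives a $Y^*\in\K_2^*$ with
\begin{equation}\label{eq:Ystar}
\|Y^*\|\le R,\qquad \ip{Q-Y^*}{X}\ge y^*\quad(X\in P).
\end{equation}
Hence $[\psi(O),\psi(O)+\rho R]$ contains $y^*$, and this initial bracket requires no information on $\K_2$.

\subsection{Projection methods and their errors}

Let $N\ge1$. An {\em $N$-projection method} is a deterministic procedure that is given $\V$, $Q$, $H$ and the parameters of the class, and obtains information on $\K_2$ only by evaluating $\Pi_2$ at most $N$ times. The query points may be any elements of $\V$, chosen adaptively. By \eqref{eq:moreau}, an evaluation of $\Pi_2^*$ counts as one query.

We call the method a {\em bracketing method} if it returns $\lb\le y^*\le\ub$ on every instance of $\CC$, where $\ub=\infty$ is allowed. The bisection, Newton and secant methods of \cite{KKT19}, started from the initial bracket above and stopped after $N$ inner projections onto $\K_2$, provide such an $\lb$ by \eqref{eq:valid}.

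For $p\ge1$ and $0<r\le\rho R$, let $\CC_{p,r}$ consist of the instances of $\CC$ with
\begin{equation}\label{eq:order}
\frac{y^+-y^*}{r}\le\Big(\frac{y-y^*}{r}\Big)^p\qquad\mbox{for every }y>y^*.
\end{equation}
The inequality is automatic when $y-y^*\ge r$. Thus $\CC_{1,r}=\CC$, and $\CC_{2,r}$ is the class on which the exact Newton iteration converges quadratically within distance $r$ of $y^*$. We define
\[
e_{\lb}(N)=\inf\sup_{\CC_{p,r}}\,(y^*-\lb),\qquad
e_{\ub}(N)=\inf\sup_{\CC_{p,r}}\,(\ub-y^*),
\]
where the infima are over all $N$-projection bracketing methods. A method may be tuned to $p$ and $r$, but its bracket has to remain valid when \eqref{eq:order} fails. Throughout,
\[
\Delta=\frac{\rho R}{N},\qquad \theta=\frac{p-1}{p+1},\qquad
\varphi=\Delta\min\{1,(\Delta/r)^\theta\}.
\]
Note that $(1-\theta)p=1+\theta=2p/(p+1)$.

\subsection{The APG method}

Eliminating $Y_1$ from \eqref{eq:g} shows that $g(y)^2/2$ is the minimum of $\frac12\|\Pi_1(Y-G(y))\|^2$ over $Y\in\K_2^*$. The gradient $\Pi_1(Y-G(y))$ is $1$-Lipschitz. The APG iteration is
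\begin{equation}\label{eq:apg}
Y\leftarrow\Pi_2^*\big(Y'-\Pi_1(Y'-G(y))\big),
\end{equation}
where $Y'$ is an affine combination of the last two iterates. Suppose that a minimizer has norm at most $R$, and start from $Y=O$. By \cite[Theorem 4.4]{BT09}, the objective error after $k\ge1$ iterations is at most $2R^2/(k+1)^2$. Therefore $X=\Pi_1(Y-G(y))$ satisfies
\begin{equation}\label{eq:rate}
X+G(y)\in\K^*,\qquad g(y)^2\le\|X\|^2\le g(y)^2+\frac{4R^2}{(k+1)^2}.
\end{equation}
For $0<\eta\le2R$, let $\tilde g(y,\eta)$ denote $\|X\|$ for $k=\lfloor2R/\eta\rfloor$. It costs at most $2R/\eta$ queries, and
\begin{equation}\label{eq:gtilde}
g(y)^2\le\tilde g(y,\eta)^2\le g(y)^2+\eta^2.
\end{equation}

\section{Two bracketing methods}

\subsection{A method for the lower end}

The first method has no outer iteration. It applies the Peaceman--Rachford splitting \cite{LM79} to the maximization of $\psi$ over $\K_2^*$ and averages the iterates. An $O(1/N)$ rate for such averages is known \cite{CSYZZ25}. We include a proof because we need the constant.

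\begin{algorithm}\label{alg:pr}\mbox{}
\begin{description}
\item[Step 0:] Let $\beta=R/\rho$ and $Z^0=O$.
\item[Step 1:] For $k=1,\dots,N$, let $X^k$ be the projection of $(Z^{k-1}-Q)/\beta$ onto $P$, and let
\[
V^k=Z^{k-1}-2\beta X^k,\qquad Y^k=\Pi_2^*(V^k),\qquad Z^k=2Y^k-V^k.
\]
\item[Step 2:] Let $\bar Y=\frac{2}{2N+1}\sum_{k=1}^NY^k$. Output $\lb=\psi(\bar Y)$ and $\ub=\lb+\rho R/(2N+1)$.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:pr}
Algorithm~\ref{alg:pr} returns $\lb\le y^*\le\ub$ on every instance of $\CC$.
\end{lemma}

\begin{proof}
Since $\bar Y\in\K_2^*$, we have $\lb\le y^*$. Fix $X\in P$ and take $Y^*$ from \eqref{eq:Ystar}. The variational inequalities of the two projections give
\begin{align*}
\|Z^{k-1}-Y^*-\beta X\|^2-\|V^k-Y^*+\beta X\|^2
&=4\beta\ip{Z^{k-1}-\beta X^k-Y^*}{X^k-X}\\
&\ge4\beta\ip{Q-Y^*}{X^k-X},\\
\|V^k-Y^*+\beta X\|^2-\|Z^k-Y^*-\beta X\|^2
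&=4\ip{Y^k-Y^*}{V^k-Y^k+\beta X}\\
&\ge4\beta\ip{Y^k-Y^*}{X}.
\end{align*}
By \eqref{eq:Ystar}, the two right sides add up to at least $4\beta(y^*-\ip{Q-Y^k}{X})$. Summing over $k$, we obtain
\[
\sum_{k=1}^N\big(y^*-\ip{Q-Y^k}{X}\big)\le\frac{\|Y^*+\beta X\|^2}{4\beta}
\le\frac{\rho R}{2}+\frac12\ip{Y^*}{X}.
\]
Add $\frac12(y^*-\ip{Q}{X})\le-\frac12\ip{Y^*}{X}$, which is \eqref{eq:Ystar} again. The result is
\[
\big(N+\tfrac12\big)\big(y^*-\ip{Q-\bar Y}{X}\big)\le\rho R/2.
\]
Maximizing the left side over $X\in P$ proves $y^*\le\ub$.
\end{proof}

\subsection{A secant method for the upper end}

The error in \eqref{eq:gtilde} is an error in $g^2$. At distance $\tau$ to the right of $y^*$, the error in $g$ is therefore only $O(\rho\eta^2/\tau)$. The next method exploits this. It first locates $y^*$ roughly, then moves away from it and takes one long secant step.

\begin{algorithm}\label{alg:sec}\mbox{}
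\begin{description}
\item[Step 0:] Choose $0<\tau\le\rho R$. Let $a=\psi(O)$ and $b=a+\rho R$.
\item[Step 1:] While $\ell=b-a>72\Delta$, do the following with $\eta=\ell/(6\rho)$. If $\tilde g((a+b)/2,\eta)>\eta$, replace $b$ by $b-\ell/3$. Otherwise replace $a$ by $a+\ell/3$.
\item[Step 2:] If $\tau<216\Delta$, output $\lb=a$ and $\ub=b$, and stop.
\item[Step 3:] Let $y_i=b+i\tau/3$ and $\tilde g_i=\tilde g(y_i,8R/N)$ for $i=1,2$. Output
\[
\lb=a,\qquad \ub=y_2-\frac{\tau/3}{1-\tilde g_1/\tilde g_2}+\frac{768\Delta^2}{\tau}.
\]
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:sec}
Algorithm~\ref{alg:sec} is an $N$-projection bracketing method with $y^*-\lb\le72\Delta$ on $\CC$. If $\tau=\Delta(r/\Delta)^\theta$, then $\ub-y^*\le\kappa\varphi$ on $\CC_{p,r}$, where $\kappa$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $y$ be the midpoint in Step 1. If $\tilde g(y,\eta)>\eta$, then $g(y)>0$ by \eqref{eq:gtilde}, so $y^*<y$. Otherwise $y^*\ge y-\rho\eta=a+\ell/3$ by \eqref{eq:slope}. Thus $y^*\in[a,b]$ is maintained, and Condition (IV) applies at every midpoint. One pass costs at most $12\rho R/\ell$ queries and multiplies $\ell$ by $2/3$. Hence Step 1 costs at most $36\rho R/(72\Delta)=N/2$ queries.

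Suppose that Step 3 is reached. Then $N\ge216$ and $b-a\le\tau/3$, so
\[
\tau/3\le y_1-y^*\le2\tau/3,\qquad y_2-y^*\le\tau\le\rho R.
\]
The two evaluations cost at most $N/4$ queries each. Put $g_i=g(y_i)$. Convexity gives $g_1/g_2\le(y_1-y^*)/(y_2-y^*)\le2/3$. The exact secant line has its zero at
\[
z=y_2-\frac{\tau/3}{1-g_1/g_2}.
\]
This line lies on or below the graph of $g$ at $y^*$, and its slope is at most $g'(y_2)$. Therefore $y^*\le z\le y_2^+$.

By \eqref{eq:slope}, $g_i\ge\tau/(3\rho)$. Hence \eqref{eq:gtilde} gives $g_i\le\tilde g_i\le(1+e)g_i$ with $e=288\Delta^2/\tau^2<1/100$. It follows that $|\tilde g_1/\tilde g_2-g_1/g_2|\le2e/3$ and $1-\tilde g_1/\tilde g_2\ge1/4$. The computed zero thus differs from $z$ by at most
\[
\frac{\tau}{3}\cdot\frac{2e/3}{(1/3)(1/4)}=\frac{768\Delta^2}{\tau}.
\]
Consequently, on all of $\CC$,
\begin{equation}\label{eq:ub}
0\le\ub-y^*\le(y_2^+-y^*)+1536\Delta^2/\tau.
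\end{equation}

Now let $\tau=\Delta(r/\Delta)^\theta$, which is at most $\max\{\Delta,r\}\le\rho R$. If $\tau\ge216\Delta$, then \eqref{eq:order} gives $y_2^+-y^*\le r(\tau/r)^p=\Delta^2/\tau=\varphi$, and the assertion follows from \eqref{eq:ub}. Otherwise $\varphi\ge\Delta/216$ and $\ub-y^*\le72\Delta$.
\end{proof}

\section{Limits on the two ends of the bracket}

We now show that each method of Section 3 is optimal for its end of the bracket.

\begin{theorem}\label{thm:main}
Let $N\ge1$, $p\ge1$ and $0<r\le\rho R$.
\begin{description}
\item[(i)] We have
\[
\frac{\rho R}{2N+5+\frac14\ln(N+1)}\le e_{\lb}(N)\le\frac{\rho R}{2N+1}.
\]
Moreover, every $N$-projection bracketing method has $y^*-\lb$ at least equal to the left side on some instance of $\CC$ in which $y^+=y^*$ for all $y>y^*$.
\item[(ii)] We have $\varphi/100\le e_{\ub}(N)\le\kappa\varphi$. Moreover, every $N$-projection method that returns an estimate of $y^*$ has error at least $\varphi/200$ on some instance of $\CC_{p,r}$.
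\end{description}
The instances that give these lower bounds have a polyhedral $\K_2$ and matrices of total order $4N+6$.
\end{theorem}

In terms of an accuracy $\epsilon\to0$, the lower end needs $(1+o(1))\rho R/(2\epsilon)$ projections, whatever $p$ is. For $p=2$ and $\epsilon\le r$, the upper end needs $\Theta(\rho R\,r^{-1/4}\epsilon^{-3/4})$ projections.

The proof uses two cones, each cut out by a chain of linear equations, that differ only in the last equation. We need three lemmas.

\subsection{A chain that follows a moving eigenvector}

Let $m=N+1$ and $d=2m$. Define
\[
c_1=1,\qquad c_{i+1}=c_i+1/c_i,\qquad \mu=\sqrt2/c_{m+1}.
\]
The same recursion occurs, for a different purpose, in \cite{ZG23}. Given orthonormal vectors $w_0,\dots,w_m\in\Real^d$, put $v_0=w_0$ and
\[
v_i=\frac{c_iv_{i-1}+w_i}{\sqrt{1+c_i^2}},\qquad
A_i=\frac{v_{i-1}w_i^T+w_iv_{i-1}^T}{\sqrt2}\quad(i=1,\dots,m),\qquad U=v_mv_m^T.
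\]
Each $v_i$ is a unit vector in the span of $w_0,\dots,w_i$. The matrices $A_i$ have trace zero. They are orthonormal because $A_jw_i=0$ for $j<i$.

\begin{lemma}\label{lem:rotate}\mbox{}
\begin{description}
\item[(i)] $\ip{A_i}{U}=\mu$ for $i=1,\dots,m$.
\item[(ii)] There are $\alpha_1,\dots,\alpha_m\ge0$ with $\sum_i\alpha_i=1/\mu$ such that $U-\sum_i\alpha_iA_i$ is positive semidefinite.
\item[(iii)] $m+1\le\mu^{-2}\le m+1+\frac14\ln m$.
\end{description}
\end{lemma}

\begin{proof}
We show by induction on $k$ that $v_k^TA_iv_k=\sqrt2/c_{k+1}$ for $i\le k$. For $i=k$, the left side is $\sqrt2c_k/(1+c_k^2)=\sqrt2/c_{k+1}$. For $i<k$, it is $c_k^2/(1+c_k^2)$ times $v_{k-1}^TA_iv_{k-1}=\sqrt2/c_k$, which gives the same number. This proves (i).

Let $u_k=v_{k-1}-c_kw_k$. It is orthogonal to $v_k,w_{k+1},\dots,w_m$, hence to $v_m$. Expanding the products, we find
\[
(1+c_k^2)v_kv_k^T=(c_k^2-c_k^{-2})v_{k-1}v_{k-1}^T+\sqrt2c_{k+1}A_k+c_k^{-2}u_ku_k^T.
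\]
All coefficients are nonnegative, and the first one on the right vanishes for $k=1$. Hence $U=\sum_i\alpha_iA_i+\sum_i\beta_iu_iu_i^T$ with $\alpha_i,\beta_i\ge0$. Taking the inner product with $U$ gives $1=\mu\sum_i\alpha_i$, and (ii) follows.

Finally, $c_2^2=4$ and $c_{i+1}^2=c_i^2+2+c_i^{-2}$. Thus $c_i^2\ge2i$ for $i\ge2$, and
\[
2(m+1)\le c_{m+1}^2\le2(m+1)+\sum_{i=2}^m\frac1{2i}\le2(m+1)+\tfrac12\ln m.\qedhere
\]
\end{proof}

The lemma says that a positive semidefinite matrix of trace one can have inner product about $1/\sqrt m$ with each of $m$ orthonormal matrices that are chosen one at a time. This is asymptotically the most that Bessel's inequality allows. With the fixed vector $w_0$ in place of $v_{i-1}$ in $A_i$, one would get only $1/\sqrt{2m}$.

We put $\sigma=\mu R/\sqrt{4N+2}$. Since $(R/\sigma)^2=(2N+1)\cdot2\mu^{-2}$, part (iii) and the arithmetic-geometric mean inequality give
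\begin{equation}\label{eq:sigma}
2N\le R/\sigma\le2N+\tfrac52+\tfrac14\ln(N+1)\le5N.
\end{equation}

\subsection{Two cones that $N$ projections do not distinguish}

Let $\V=\Sym^1\times\Sym^1\times\Sym^d\times\Sym^d$, where $\Sym^d$ is the space of $d\times d$ symmetric matrices. Let $E$, $F$ and $J$ be the identities of the first, second and fourth blocks. We place $A_1,\dots,A_m$ and $U$ in the third block, and take orthonormal matrices $B_1,\dots,B_m$ of trace zero in the fourth block. Define
\begin{gather*}
C=(A_1+B_1)/\mu,\qquad L_m=A_m-B_m,\\
L_i=(A_i-B_i)-(A_{i+1}+B_{i+1})\quad(i=1,\dots,N).
\end{gather*}
The $L_i$ are orthogonal to each other and to $E$, $F$, $C$ and $I$. Also $\|L_i\|^2=4$ for $i\le N$, $\|L_m\|^2=2$, $\|C\|^2=2/\mu^2$ and $\|\sigma C\|\le R$.

For parameters $\omega\in\{0,1\}$ and $0<D\le2N$, let $T=1+(1+\omega)D$ and
\begin{align*}
\mathbb M&=\{X\in\V:\ip{F-\omega C}{X}\ge0,\ \ip{DE-C}{X}\ge0,\ \ip{TE-I}{X}\ge0\},\\
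\Ko&=\{X\in\mathbb M:\ip{L_i}{X}=0\ (i=1,\dots,N)\},\\
\Kc&=\{X\in\Ko:\ip{L_m}{X}=0\}.
\end{align*}
We refer to $\Ko$ and $\Kc$ as the {\em open chain} and the {\em closed chain}. Both are polyhedral cones. They contain $E+\varepsilon I$ for small $\varepsilon>0$, so both satisfy Condition (II). We fix $w_0$, $w_1$ and $B_1$, and hence $C$, once and for all.

\begin{lemma}\label{lem:resist}
Fix $\omega$, $D$, $Q$, $H$ and an $N$-projection method. Then $w_2,\dots,w_m$ and $B_2,\dots,B_m$ can be chosen so that the method gives the same output for $\K_2=\Ko$ and for $\K_2=\Kc$.
\end{lemma}

\begin{proof}
Membership in $\mathbb M$ depends only on the component in the span of $E,F,C,I$. By orthogonality, the projection onto either cone is
\begin{equation}\label{eq:proj}
\Pi_2(Z)=\Pi_{\mathbb M}(Z)-\sum_i\frac{\ip{L_i}{Z}}{\|L_i\|^2}L_i,
\end{equation}
where the sum runs to $N$ for $\Ko$ and to $m$ for $\Kc$.

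We may assume that the method makes exactly $N$ queries $Z_1,\dots,Z_N$. Suppose that $w_0,\dots,w_k$ and $B_1,\dots,B_k$ have been chosen when $Z_k$ is received. Let $Z_j'$ be the third block of $Z_j$. Choose a unit vector $w_{k+1}$ orthogonal to $w_0,\dots,w_k$ and to $Z_1'v_k,\dots,Z_k'v_k$. Choose $B_{k+1}$ of norm one in the fourth block, orthogonal to $J,B_1,\dots,B_k$ and to $Z_1,\dots,Z_k$. Each choice is subject to $2k+1<d$ linear equations, so it is possible. Now $L_1,\dots,L_k$ are determined, and we answer the query by \eqref{eq:proj} with the sum over $i\le k$.

When the construction is finished, $Z_k$ is orthogonal to $A_i$ and $B_i$ for all $i>k$. Hence $\ip{L_i}{Z_k}=0$ for all $i>k$, including $i=m$. Every answer is therefore correct for both cones.
\end{proof}

Next we compute the projections of
\[
W(t)=tE+\sigma C-2RJ\qquad(t\in\Real).
\]

\begin{lemma}\label{lem:proj}\mbox{}
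\begin{description}
\item[(i)] The projection of $W(t)$ onto $\K_1\cap\Kc$ is $X=\max\{t,0\}E$.
\item[(ii)] The projection of $W(t)$ onto $\K_1\cap\Ko$ is $X=O$ if $t\le-\sigma D$. If $t\ge-\sigma D$, it is $X=\xi E+\zeta(\omega F+U)$, where
\[
\nu=\max\Big\{0,\frac{\sigma-(1+\omega)Dt}{1+(1+\omega)D^2}\Big\},\qquad
\xi=t+D\nu,\qquad \zeta=\frac{\sigma-\nu}{1+\omega}.
\]
\end{description}
In all cases, $X-W(t)=Y_1+Y_2$ with $Y_1\in\K_1$, $Y_2\in\K_2^*$ and $\|Y_2\|\le R$.
\end{lemma}

\begin{proof}
We verify \eqref{eq:kkt} with $W(t)$ in place of $-G(y)$. In each case we exhibit $Y_2\in\K_2^*$ with $\|Y_2\|\le R$, and check that $Y_1=X-W(t)-Y_2$ is positive semidefinite. The fourth block of $Y_1$ is that of $2RJ-(\sigma C+Y_2)$. It is positive semidefinite because $\|\sigma C+Y_2\|\le2R$, so only the first three blocks need attention.

(i) Clearly $X\in\K_1\cap\Kc$ and $\ip{X}{X-W(t)}=0$. Let $Y_2=-(\sigma/\mu)\sum_{i=1}^mL_i$. Then $\|Y_2\|^2=(4N+2)\sigma^2/\mu^2=R^2$. The third block of $\sum_iL_i$ telescopes to $A_1$. Hence the first three blocks of $Y_1$ are $\max\{-t,0\}$, $0$ and $O$.

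(ii) Let $t\ge-\sigma D$. Then $0\le\nu\le\sigma$, and the definition of $\nu$ gives
\begin{equation}\label{eq:planar}
0\le\zeta\le D\xi,\qquad \nu(D\xi-\zeta)=0,\qquad \nu+\omega\zeta+\zeta=\sigma.
\end{equation}
By Lemma~\ref{lem:rotate}(i), $\ip{C}{X}=\zeta$ and $\ip{L_i}{X}=0$ for $i\le N$. Also $\ip{I}{X}=\xi+(1+\omega)\zeta\le T\xi$. Thus $X\in\K_1\cap\Ko$. Furthermore,
\[
\ip{X}{X-W(t)}=\xi(\xi-t)+\zeta\big((1+\omega)\zeta-\sigma\big)=\nu(D\xi-\zeta)=0.
\]
With the $\alpha_i$ of Lemma~\ref{lem:rotate}(ii), put $\bar\alpha_i=\sum_{j>i}\alpha_j\in[0,1/\mu]$ and
\[
Y_2=\nu(DE-C)+\omega\zeta(F-C)-\zeta\sum_{i=1}^N\bar\alpha_iL_i\in(\Ko)^*.
\]
Its components along $E$, $F$, $C$ and the $L_i$ are orthogonal, and the coefficient of $C$ has absolute value at most $\sigma$. By Lemma~\ref{lem:rotate}(iii), $\max\{D^2,1\}\le4N^2\le4N/\mu^2$. Therefore
\[
\|Y_2\|^2\le\nu^2D^2+\omega\zeta^2+\frac{2\sigma^2+4N\zeta^2}{\mu^2}
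\le\frac{4N(\nu^2+\omega\zeta^2+\zeta^2)+2\sigma^2}{\mu^2}\le R^2,
\]
where the last step uses \eqref{eq:planar}. By \eqref{eq:planar} again,
\[
Y_1=\zeta\Big(U-C+\sum_{i=1}^N\bar\alpha_iL_i\Big)+2RJ.
\]
Its first two blocks vanish. Its third block is $\zeta$ times
\[
U-\frac{A_1}{\mu}+\sum_{i=1}^N\bar\alpha_i(A_i-A_{i+1})=U-\sum_{i=1}^m\alpha_iA_i,
\]
which is positive semidefinite.

At $t=-\sigma D$ we have $\nu=\sigma$ and $X=O$. For smaller $t$, keep the same $Y_2$ and add $(-\sigma D-t)E$ to $Y_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper estimates are Lemmas~\ref{lem:pr} and~\ref{lem:sec}. For the lower estimates, let
\[
\omega=0,\qquad h\ge(1+D)/\rho,\qquad H=hE,\qquad Q=2RJ-\sigma C,
\]
so that $-G(y)=W(hy)$. Both chains give instances of $\CC$. Indeed, $E/h$ is feasible, $H\in\K_1$, every feasible solution has trace at most $T/h\le\rho$, and Lemma~\ref{lem:proj} gives the bound in Condition (IV) for all $y\in\Real$.

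For the closed chain, Lemma~\ref{lem:proj}(i) gives $g(y)=h\max\{y,0\}$. Hence $y^*=0$ and $y^+=y^*$ for every $y>y^*$. This instance belongs to every class $\CC_{p,r}$.

For the open chain, Lemma~\ref{lem:proj}(ii) gives
\[
y^*=-\delta,\qquad\mbox{where }\delta=\sigma D/h.
\]
By \eqref{eq:newton}, $y^+=-\sigma\zeta/(h\xi)$ for $y>y^*$. Since $\zeta\ge0$, with $\zeta=D\xi$ when $hy\le\sigma/D$, we obtain
\begin{equation}\label{eq:openNewton}
y^+=y^*\ \mbox{ if }y^*<y\le\frac{\sigma}{hD},\qquad
y^+-y^*\le\delta\ \mbox{ for all }y>y^*.
\end{equation}

Given a method, choose the two chains by Lemma~\ref{lem:resist}. A bracketing method returns one bracket that contains both $-\delta$ and $0$. Hence $y^*-\lb\ge\delta$ on the closed chain, and $\ub-y^*\ge\delta$ on the open chain. A single estimate has error at least $\delta/2$ on one of them. It remains to choose $D$ and $h$.

(i) Take $D=2N$ and $h=(2N+1)/\rho$. By \eqref{eq:sigma},
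\[
\frac{\rho R}{\delta}=\frac{R}{\sigma}+\frac{R}{2N\sigma}\le2N+5+\tfrac14\ln(N+1).
\]

(ii) Take $h=2/\rho$, and put $s=\sigma/h$ and $D=\min\{1,(s/r)^\theta\}$. By \eqref{eq:sigma}, $s\ge\Delta/10$, so $\delta=sD\ge\varphi/100$. We have to show that the open chain satisfies \eqref{eq:order}. By \eqref{eq:openNewton}, it suffices to consider $y>s/D$, and then $y-y^*>s/D$. If $s\ge r$, then $y-y^*>r$ and \eqref{eq:order} is automatic. If $s<r$, then
\[
r\Big(\frac{y-y^*}{r}\Big)^p\ge r\Big(\frac sr\Big)^{(1-\theta)p}
=s\Big(\frac sr\Big)^{\theta}=\delta\ge y^+-y^*.
\]
Thus both instances belong to $\CC_{p,r}$, which completes the proof.\qed

\begin{remark}
The difference between the two ends is a difference in what can be certified. A method that is promised \eqref{eq:order}, and need not be valid otherwise, can report $\ub-\kappa\varphi$ as a lower bound. Without the promise, convexity keeps the upper bound of Algorithm~\ref{alg:sec} valid, whereas part (i) shows that no lower bound can be both valid and comparably accurate.
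\end{remark}

\section{The function value and the derivative}

The secant method was preferred in \cite{KKT19} because $g$ appeared easier to compute than $g'$. The same two chains show that this is inherent in the model. By shifting $Q$, we may take the point of evaluation to be $y=0$.

\begin{theorem}\label{thm:deriv}
Let $\gamma\ge R/N$. Consider the instances that satisfy Conditions (I), (II) and, for some $\rho$, (III), for which $\|H\|=1$, $g(0)\ge\gamma$, and \eqref{eq:g} at $y=0$ has a minimizer with $\|Y_2\|\le R$. Let $e_0$ and $e_1$ be the smallest worst-case absolute errors with which an $N$-projection method can compute $g(0)$ and $g'(0)$, respectively. Then
\[
\frac{R^2}{250N^2\gamma}\le e_0\le\frac{2R^2}{N^2\gamma},\qquad
\frac{R}{43N\gamma}\le e_1\le\frac{2R}{N\gamma}.
\]
The APG method achieves both upper estimates. The lower estimates hold with $\rho=3\sqrt2$.
\end{theorem}

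\begin{proof}
Let $X$ be as in \eqref{eq:rate} with $k=N$, and write $g=g(0)$, $\hX=\hX(0)$ and $\tilde g=\|X\|$. Then $0\le\tilde g-g\le2R^2/(N^2\gamma)$. Since $\hX$ is the point of least norm in the convex set $\K^*-G(0)$, which contains $X$, we have $\ip{X}{\hX}\ge g^2$. Hence
\[
\Big\|\frac{X}{\tilde g}-\frac{\hX}{g}\Big\|^2\le\frac{2(\tilde g-g)}{\tilde g}
\le\frac{\tilde g^2-g^2}{g^2}\le\frac{4R^2}{N^2\gamma^2}.
\]
By \eqref{eq:newton}, $\ip{H}{X}/\tilde g$ is within $2R/(N\gamma)$ of $g'(0)$.

For the lower estimates, take $\omega=D=1$, $H=(E+F)/\sqrt2$ and $Q=-W(\gamma)$. Then $T=3$, and Conditions (I)--(III) hold with $\rho=3\sqrt2$. Put $x=\sigma/\gamma$. By \eqref{eq:sigma}, $R/(5N\gamma)\le x\le1/2$. In Lemma~\ref{lem:proj} we have $\nu=0$, so $\hX=\gamma E$ for the closed chain and $\hX=\gamma E+\frac\sigma2(F+U)$ for the open chain. Both instances are in the class of the theorem, and the pairs $(g(0),g'(0))$ are
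\[
\Big(\gamma,\ \frac1{\sqrt2}\Big)\qquad\mbox{and}\qquad
\Big(\gamma\sqrt{1+x^2/2},\ \frac{1+x/2}{\sqrt2\sqrt{1+x^2/2}}\Big).
\]
For $0\le x\le1/2$,
\[
1+\frac{x^2}5\le\sqrt{1+\frac{x^2}2}\le1+\frac{x^2}4\le\frac{1+x/2}{1+x/3}.
\]
The two values therefore differ by at least $\gamma x^2/5$, and the two derivatives by at least $x/(3\sqrt2)$. By Lemma~\ref{lem:resist}, every method errs by at least half of the relevant difference on one of the instances.
\end{proof}

\section{Applications to DNN relaxations of binary QOPs}

The cones of Section 4 were designed to hide information. We now show that the barrier for the lower end also occurs for the explicit cone used in \cite[Section 5]{KKT19}. Consider
\begin{equation}\label{eq:qop}
\min\{q(u):Au=0,\ u\in\{0,1\}^n\},
\end{equation}
where $q$ is a quadratic form. Let $\V=\Sym^{1+n}$. Let $Q^0$, $H$ and $H^1$ be the matrices of the quadratic forms $q(u)$, $x_0^2$ and $\|Au\|^2$ in $x=(x_0,u)$. The Lagrangian-DNN relaxation of \eqref{eq:qop} is COP \eqref{eq:cop} with $Q=Q^0+\lambda H^1$ and
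\[
\K_2=\{X\in\V:X_{ij}\ge0\ (0\le i,j\le n),\ X_{0i}=X_{ii}\ (1\le i\le n)\}.
\]
Conditions (I)--(III) hold with $\rho=n+1$. For Condition (II), note that the average of $xx^T$ over all $x=(1,u)$ with $u$ binary is a positive definite member of $\K_2$.

Since all data are now known, a lower bound on the number of projections needs a restriction on the other operations. A {\em linear-span method} maintains a subspace $\mathbb W\subset\V$, initially spanned by $Q^0$ and $H$. At each step it chooses any $Z\in\mathbb W$ and adjoins to $\mathbb W$ either
\[
\Pi_2(Z)\qquad\mbox{or}\qquad\Pi_1(Z-\lambda'H^1)\ \mbox{ for some }\lambda'\ge0.
\]
We call the second operation a {\em spectral step}, as it takes one eigenvalue decomposition. The method finally reports a lower bound $\lb\le\psi(Y)$ for some $Y\in\mathbb W\cap\K_2^*$. By \eqref{eq:valid}, this covers the lower bound of \cite{KKT19}.

The iteration \eqref{eq:apg}, started from $O$ or from an earlier iterate, is of this type and takes one spectral step. This is so for any step lengths, any extrapolation, and any rule for choosing $y$, including bisection and the Newton and damped secant rules. The form of the APG method that iterates on $Y_1$ is also of this type when started from $\Pi_1(G(y))$, since by \eqref{eq:moreau} its iterates stay in $\lambda H^1+\mathbb W$.

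In this section let $m=2N+3$ and $n=3m$, and call the variables $s_i,t_i,z_i$ $(i=1,\dots,m)$. Our instance of \eqref{eq:qop} is
\begin{equation}\label{eq:inst}
\begin{array}{ll}
\mbox{minimize}&\displaystyle q=\sum_{i=1}^mz_i^2+2(t_1+s_1-t_m+s_m)\sum_{i=1}^mz_i\\[12pt]
\mbox{subject to}&f_i:=t_i-s_i-t_{i+1}-s_{i+1}=0\quad(i=1,\dots,m-1),\\[3pt]
&s_i,t_i,z_i\in\{0,1\}\quad(i=1,\dots,m).
\end{array}
\end{equation}
All entries of $Q^0$ and $A$ are $0$ or $\pm1$.

\begin{theorem}\label{thm:qop}
Let $\lambda\ge m^2$, $\rho=3m+1$ and $R=2\sqrt2\,m$.
\begin{description}
\item[(i)] The Lagrangian-DNN relaxation of \eqref{eq:inst} belongs to $\CC$, and $g(y)=\max\{y,0\}$. The relaxation is exact, and one exact Newton step from any $y>0$ gives $y^*=0$.
\item[(ii)] Every linear-span method that takes at most $N$ spectral steps, and any number of projections onto $\K_2$, has
\[
y^*-\lb\ge m\ge\frac{\rho R}{17(N+2)}.
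\]
\end{description}
\end{theorem}

\begin{proof}
(i) Let $f=\sum_if_i$. Then $t_1+s_1-t_m+s_m=f+2\sum_is_i$, and therefore
\[
q+\lambda\sum_if_i^2=\sum_{i=1}^m(z_i+f)^2+\Big(\lambda\sum_if_i^2-mf^2\Big)
+4\Big(\sum_{i=1}^ms_i\Big)\Big(\sum_{i=1}^mz_i\Big).
\]
The first two terms are positive semidefinite forms, the second by the Cauchy--Schwarz inequality. The matrix $Y_2$ of the last term is entrywise nonnegative and has norm $R$. Thus $Q\in\K_1+Y_2$ with $Y_2\in\K_2^*$. Since $H\in\K$ and $\ip{Q}{H}=0$, condition \eqref{eq:kkt} holds with $X=\max\{y,0\}H$, and the same $Y_2$ serves for every $y$. The point $u=0$ attains the value $0$ in \eqref{eq:inst}.

(ii) Let $\mathbb L_j$ be the subspace of vectors $x\in\Real^{1+n}$ with $s_i=t_i=0$ for $j<i\le m-j$. We claim that, after $k\le N$ spectral steps, every matrix in $\mathbb W$ has its range in $\mathbb L_{k+1}$. The ranges of $Q^0$ and $H$ lie in $\mathbb L_1$.

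Suppose that the range of $Z$ lies in $\mathbb L_j$. The projection $\Pi_2$ acts separately on each group $\{X_{0i},X_{i0},X_{ii}\}$ and on each remaining symmetric pair of entries, and it maps a zero group to zero. Hence the range of $\Pi_2(Z)$ lies in $\mathbb L_j$.

For a spectral step, observe that $AA^T=4I$, so $(H^1)^2=4H^1$. The subspace $\mathbb T=\mathbb L_j+H^1\mathbb L_j$ is therefore invariant under both $H^1$ and $Z$. It is contained in $\mathbb L_{j+1}$, because each $f_i$ involves only two consecutive indices. On $\mathbb T^\perp$, the matrix $Z-\lambda'H^1$ equals $-\lambda'H^1$ and is negative semidefinite. Hence the range of $\Pi_1(Z-\lambda'H^1)$ lies in $\mathbb T$. This proves the claim.

Consequently the rows and columns of the final $Y$ that correspond to $s_{N+2}$ and $t_{N+2}$ are zero. Define $x$ by $x_0=1$, $z_i=1$ for all $i$, and
\[
(s_i,t_i)=
\begin{cases}
(0,0)&\mbox{if }i<N+2,\\
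(-\frac12,\frac12)&\mbox{if }i=N+2,\\
(0,1)&\mbox{if }i>N+2.
\end{cases}
\]
At this point all $f_i$ vanish and $q=-m$. Also $xx^T\in P$. Let $\bar x$ be obtained from $x$ by setting $s_{N+2}=t_{N+2}=0$. Then $\bar x$ is binary, so $\bar x\bar x^T\in\K_2$ and $x^TYx=\bar x^TY\bar x\ge0$. It follows that
\[
\lb\le\psi(Y)\le x^T(Q-Y)x\le-m.
\]
Finally, $\rho R=2\sqrt2\,(6N+10)m\le17(N+2)m$.
\end{proof}

\section{Concluding remarks}

In the worst case, the choice of the outer iteration cannot reduce the number of projections needed for a valid lower bound below $(1+o(1))\rho R/(2\epsilon)$, and a method with no outer iteration attains this number. Fast outer convergence does help the upper bound. Quadratic convergence is worth a factor of order $\epsilon^{-1/4}$ there, and one secant step collects all of it. The validity of that upper bound depends on knowing $R$, whereas a lower bound of the form \eqref{eq:valid} is valid without it.

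Our hard instances grow with $N$, so the results do not exclude faster convergence on a fixed instance. They also say nothing about randomized methods, or about methods, such as interior point methods, that use an explicit description of $\K_2$. We have not determined the best constant in Theorem~\ref{thm:main}(ii), nor whether its exponent is already forced by relaxations of binary QOPs.

\begin{thebibliography}{99}

\bibitem{ABDFR19}
A.~Y. Aravkin, J.~V. Burke, D.~Drusvyatskiy, M.~P. Friedlander and S.~Roy.
Level-set methods for convex optimization.
{\em Math. Program.}, 174:359--390, 2019.

\bibitem{AKKT17}
N.~Arima, S.~Kim, M.~Kojima and K.-C. Toh.
A robust Lagrangian-DNN method for a class of quadratic optimization problems.
{\em Comput. Optim. Appl.}, 66:453--479, 2017.

\bibitem{BT09}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
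{\em SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{Brent76}
R.~P. Brent.
The complexity of multiple-precision arithmetic, 1976.
Reprinted as arXiv:1004.3608.

\bibitem{CSYZZ25}
K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang and X.~Zhao.
Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems.
arXiv:2501.07807.

\bibitem{DLL24}
Q.~Deng, G.~Lan and Z.~Lin.
Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization.
arXiv:2412.06319.

\bibitem{BBCPOP}
N.~Ito, S.~Kim, M.~Kojima, A.~Takeda and K.-C. Toh.
BBCPOP: A sparse doubly nonnegative relaxation of polynomial optimization problems with binary, box, and complementarity constraints.
{\em ACM Trans. Math. Softw.}, 45(3), 2019.

\bibitem{KKT16}
S.~Kim, M.~Kojima and K.-C. Toh.
A Lagrangian-DNN relaxation: a fast method for computing tight lower bounds for a class of quadratic optimization problems.
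{\em Math. Program.}, 156:161--187, 2016.

\bibitem{KKT19}
S.~Kim, M.~Kojima and K.-C. Toh.
A Newton-bracketing method for a simple conic optimization problem.
arXiv:1905.12840, 2019.

\bibitem{LM79}
P.-L. Lions and B.~Mercier.
Splitting algorithms for the sum of two nonlinear operators.
{\em SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem{Nem92}
A.~S. Nemirovsky.
Information-based complexity of linear operator equations.
{\em J. Complexity}, 8:153--175, 1992.

\bibitem{NY83}
A.~S. Nemirovsky and D.~B. Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{OX21}
Y.~Ouyang and Y.~Xu.
Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems.
{\em Math. Program.}, 185:1--35, 2021.

\bibitem{Roc70}
R.~T. Rockafellar.
{\em Convex Analysis}.
Princeton University Press, 1970.

\bibitem{WCX27}
J.~Wang, H.~Chen and Y.~Xia.
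Minimax-optimal root finding for monotone concave functions.
arXiv:2612.46638.

\bibitem{WS16}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In {\em Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{ZG23}
M.~Zamani and F.~Glineur.
Exact convergence rate of the last iterate in subgradient methods.
arXiv:2307.11134.

\end{thebibliography}

\end{document}
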